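\documentclass[a4paper, 12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[margin=20mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dep}{Dep}
\DeclareMathOperator{\diag}{diag}

\title[Craig's and Cochran's theorems in total variation]{Craig's and Cochran's theorems in total variation: exact limits and a square-root threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

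\begin{document}

\begin{abstract}
Let $X$ be an $n \times m$ standard Gaussian matrix and $B$ a symmetric matrix. By the theorems of Craig and Cochran, $X^\top BX$ and $X^\top(I - B)X$ are independent Wishart matrices only if $B$ is a projection. Mukherjee used free Poisson thinning to prove an asymptotic form of this when $m/n \to 1$. We determine how far $m$ can be lowered. For $B$ of bounded norm, a total variation version holds when $m \gg \sqrt{n}$. It fails when $m \ll \sqrt{n}$: a matrix with eigenvalues $-\frac12, \frac12, \frac32$ then gives a pair whose total variation distance from two independent Wishart matrices tends to zero. The main result behind this example is an asymptotically exact formula for the total variation distance between the joint law of $X^\top A_1X, \ldots, X^\top A_dX$ and the product of its marginals. It holds for any fixed number of symmetric matrices, commuting or not, provided that $m \to \infty$ and that their stable ranks are at least $m^{1 + \eps}$ for a fixed $\eps > 0$. Under the same conditions we find the distance between the laws of $X^\top AX$ and $X^\top BX$.
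\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Let $X$ be an $n \times m$ matrix of independent standard Gaussian variables, and let $A, B$ be symmetric $n \times n$ matrices. Craig's theorem \cite{craig, ogawaolkin} says that $X^\top AX$ and $X^\top BX$ are independent exactly when $AB = 0$. Cochran's theorem \cite{cochran} says that $X^\top BX$ is a standard Wishart matrix exactly when $B$ is a projection. The dimension $m$ plays no role in either statement.

Mukherjee \cite{mukherjee} obtained asymptotic versions of these results from a characterization of free Poisson thinning. Suppose that $m/n \to 1$ and that $B$ satisfies certain moment assumptions. If $\frac1n X^\top BX$ and $\frac1n X^\top(I - B)X$ are asymptotically free, or if the first has a standard free Poisson limit, then the moments $\frac1n \tr B^k$, $k \ge 1$, have a common limit, as they would for projections \cite[Proposition~4.8]{mukherjee}. We ask how large $m$ has to be for a conclusion of this kind.

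Theorem~\ref{thm:threshold} below shows that the answer is $\sqrt{n}$. Let $B$ have bounded norm. When $m \gg \sqrt{n}$, the conclusion follows as soon as the total variation distance from independence, or from a Wishart law, stays away from $1$. When $m \ll \sqrt{n}$, give $B$ the eigenvalues
\[
    -\tfrac12,\ \tfrac12,\ \tfrac32 \qquad \text{in the proportions} \qquad \tfrac18,\ \tfrac34,\ \tfrac18.
\]
All of them are at distance $\frac12$ from $\{0, 1\}$. Yet the total variation distance between the pair $(X^\top BX, X^\top(I - B)X)$ and a pair of independent Wishart matrices tends to zero. Hence no property that independent Wishart matrices have with high probability can force the conclusion in this range.

The example is a case of a general formula, Theorem~\ref{thm:craig}, which is our main result. Fix $d$ and $\eps > 0$, and let $m \to \infty$. Let $A_1, \ldots, A_d$ be symmetric, with $\tr A_i^2 = 1$ and $\|A_i\|^2 \le m^{-1 - \eps}$. Then the total variation distance between the joint law of the $X^\top A_iX$ and the product of its marginals is
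\[
    2\Phi(\sigma/2) - 1 + o(1), \qquad \sigma^2 = \sum_{k \ge 2} \frac{m^k}{2k} \sum_{i_1, \ldots, i_k \text{ not all equal}} \big(\tr A_{i_1} \cdots A_{i_k}\big)^2,
\]
where $\Phi$ is the standard normal distribution function. In the free version of Craig's theorem \cite[Proposition~4.3]{mukherjee}, these mixed moments appear as mixed free cumulants, and freeness means that they vanish. The formula says how much dependence each of them creates. Theorem~\ref{thm:cochran} is a companion formula for the distance between two quadratic functions. In Section~\ref{sec:moments} we deduce, for two bounded matrices of stable rank of order $n$, how many mixed moments must be checked to guarantee asymptotic independence. The number increases as $m$ passes $n^{1/3}, n^{1/2}, n^{2/3}, n^{3/4}, \ldots$

In fixed dimension, asymptotic independence of quadratic forms is covered by the work of Nourdin and Rosi\'nski \cite{nr}, and Vecer \cite{vecer} has found sharp Wasserstein bounds for $m = 1$. In growing dimension, the closest results concern a single matrix. A Wishart matrix is close in total variation to a Gaussian orthogonal ensemble exactly when $m \ll n^{1/3}$ \cite{bder, jiangli}. R\'acz and Richey \cite{rr} computed the limiting distance at this threshold, and Brennan, Bresler and Huang \cite{bbh} located the threshold for the off-diagonal part of $X^\top AX$ with $A$ non-negative definite. Beyond $n^{1/3}$, Ch\'etelat and Wells \cite{cw} used the explicit Wishart density to construct approximations for all $m \le n^{1 - \eps}$, with transitions at $m \asymp n^{1 - 2/k}$. The same scales govern the estimation of $\tr A^k$ by cycle statistics, as shown by Li, Nguyen and Woodruff \cite{lnw} and by Kong and Valiant \cite{kv}. We use their statistics whenever we need to tell two laws apart. The description of a likelihood ratio by cycle statistics is also familiar from random regular graphs \cite{janson95} and spiked random matrices \cite{bm}.

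The difficulty lies in showing that two laws are close. At $m \asymp \sqrt{n}$ the Gaussian approximation has already broken down, and general quadratic functions have no tractable joint density. We join the two laws by a path and differentiate along it. The derivative is a combination of traces of matrices of differential operators, which we estimate at their true order by Malliavin integration by parts. Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:interp} carries out this argument.

\section{Basic concepts from Gaussian analysis}\label{sec:prelim}
Throughout, $d \ge 1$ and $\eps \in (0, 1]$ are fixed and $m \to \infty$. The size $n$ and all matrices may depend on $m$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms. The \textit{stable rank} of $A \ne 0$ is $r(A) = \|A\|_2^2/\|A\|^2$. Total variation is normalized by $\tv(P, P') = \sup_E |P(E) - P'(E)|$, and we set
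\[
    \Psi(\sigma) = 2\Phi(\sigma/2) - 1 = \tv\big(N(0, 1), N(\sigma, 1)\big).
\]

\subsection{Words and quadratic functions}
A \textit{word} of length $|w| = k \ge 1$ is a sequence $w = w_1 \cdots w_k$ of letters from $\{1, \ldots, d\}$. It is \textit{mixed} if its letters are not all equal. Given symmetric matrices $A_1, \ldots, A_d$ and real numbers $c_1, \ldots, c_d$, put
\[
    A_w = A_{w_1} \cdots A_{w_k}, \qquad Q_i = X^\top A_iX, \qquad W = (Q_i + c_iI_m)_{i = 1}^d.
\]
The shifts $c_i$ are zero except in the proof of Theorem~\ref{thm:cochran}. The \textit{scaled moments} are
\[
    \theta_i = \sqrt{m}\,(\tr A_i + c_i), \qquad \theta_w = m^{|w|/2} \tr A_w \quad (|w| \ge 2).
\]
Let $\eta = m^{-\eps/2}$, and fix an integer $R \ge 3$ such that $m^2\eta^{R - 2} \to 0$. Let $\cV$ be the space of real arrays $(g_w)_{|w| < R}$ that are invariant under rotation and reversal of words, with the inner product
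\[
    \langle g, h \rangle = \sum_{|w| < R} \frac{g_wh_w}{2|w|}
\]
and the corresponding norm $|\cdot|$. This space does not depend on $m$, and $\theta = (\theta_w)_{|w| < R}$ belongs to it.

\begin{definition}
The tuple $(A_1, \ldots, A_d)$ is regular if $\sqrt{m}\,\|A_i\| \le \eta$ and $\tr A_iA_j = \delta_{ij} + O(1/m)$ for all $i, j$.
\end{definition}
Our estimates for regular tuples hold for all large $m$. They depend on the tuple only through the constant in $O(1/m)$, and in particular they do not depend on $n$.

\subsection{Wick products and Sobolev norms}
Let $\nabla$ be the $n \times m$ matrix of partial derivatives $\partial/\partial X_{\alpha a}$. The entries of $X - \nabla$ commute, and they are the adjoints of the entries of $\nabla$ in Gaussian $L^2$. The \textit{Wick product} associated with a polynomial $P$ is $\wick{P(X)} = P(X - \nabla)1$. If $P$ is homogeneous of degree $j$, then the $L^2$ norm of $\wick{P}$ is at most $\sqrt{j!}$ times the Euclidean norm of any coefficient tensor of $P$. The expectation of a product of Wick products is given by Wick's sum over pairings, with pairs inside a single factor forbidden (see, e.g., Chapter~3 of \cite{janson97}).

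Let $F$ be a function of $X$ with values in a Euclidean space, and let $|D^jF|$ be the Euclidean norm of its tensor of $j$-th derivatives. For an integer $s \ge 0$ and $p \ge 2$, put
\[
    \|F\|_{s, p} = \sum_{j = 0}^s \big(\E|D^jF|^p\big)^{1/p}.
\]
We need the following consequence of Meyer's inequalities \cite[Proposition~1.5.7]{nualart}. If $u = (u_{\alpha a})$ is a family of functions with values in a Hilbert space, then
\[
    \Big\|\sum_{\alpha, a} (X - \nabla)_{\alpha a}u_{\alpha a}\Big\|_{s, p} \le C_{s, p}\|u\|_{s + 1, p},
\]
where $C_{s, p}$ depends on none of the dimensions. For a function $V$ with values in $\R^{n \times m}$, this gives
\begin{equation}\label{eq:meyer}
    \|(X - \nabla)^\top V\|_{s, p} \le C_{s, p}\sqrt{m}\,\|V\|_{s + 1, p}, \qquad \|\tr((X - \nabla)^\top V)\|_{s, p} \le C_{s, p}\|V\|_{s + 1, p}.
\end{equation}
For the first bound, let $u_{\alpha a}$ be the $m \times m$ matrix whose $a$-th row is the $\alpha$-th row of $V$ and whose other rows vanish. For the second, take $u = V$.

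Multipliers will be measured in operator norm. Let $G_1, G_2, \ldots$ be independent copies of $X$, independent of $X$. For a matrix-valued function $M$, put
\[
    [M]_{s, p} = \sum_{j = 0}^s \big(\E\|D^jM(X)[G_1, \ldots, G_j]\|^p\big)^{1/p}.
\]
Then
\begin{equation}\label{eq:mult}
    [MM']_{s, p} \le C_s[M]_{s, 2p}[M']_{s, 2p}, \qquad \|MF\|_{s, p} \le C_s[M]_{s, 2p}\|F\|_{s, 2p}.
\end{equation}
Both follow from the Leibniz rule and H\"older's inequality. For the second, note that $|D^jF|^2$ is the average of $\|D^jF[G_1, \ldots, G_j]\|_2^2$ over the $G_i$, and that the two factors in each Leibniz term involve disjoint sets of the $G_i$.

Finally, for every deterministic $n \times n$ matrix $M$,
\begin{equation}\label{eq:hw}
    \big(\E\|X^\top MX - (\tr M)I_m\|^p\big)^{1/p} + \big(\E\|G_1^\top MX\|^p\big)^{1/p} \le C_p\big(\sqrt{m}\,\|M\|_2 + m\|M\|\big).
\end{equation}
This is the Hanson--Wright inequality combined with a union bound over pairs of points in a $\frac14$-net of the unit sphere of $\R^m$ (see, e.g., Theorem~6.2.1 and Section~4.4 of \cite{vershynin}).

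\section{Interpolation between quadratic functions}\label{sec:interp}
\subsection{Cycle statistics}
For a word $w$ of length $k$, write $(m)_k = m(m - 1) \cdots (m - k + 1)$ and define
\[
    S_w = \frac{m^{k/2}}{(m)_k} \sum_{a_1, \ldots, a_k \text{ distinct}} (W_{w_1})_{a_1a_2} \cdots (W_{w_k})_{a_ka_1}, \qquad Z_w = m^{-k/2}\,\wick{\tr(Q_{w_1} \cdots Q_{w_k})}.
\]
The array $S = (S_w)_{|w| < R}$ is a $\cV$-valued function of $W$ alone. For $d = 1$ it consists of the statistics of \cite{lnw, kv}, where variance bounds like part (a) below are proved.

\begin{lemma}\label{lem:cycles}
Fix a word $w$. Then $\E S_w = \theta_w$, and the following hold.
\begin{enumerate}
    \item[(a)] If $\|A_i\|_2 = O(1)$ and $\sqrt{m}\,\|A_i\| = O(1)$ for all $i$, then $\mathrm{Var}(S_w) = O(1)$.
    \item[(b)] For regular tuples, $S_w - \theta_w - Z_w \to 0$ in $L^2$.
    \item[(c)] For regular tuples, $S - \theta$ converges in law to a standard Gaussian vector of $\cV$.
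\end{enumerate}
\end{lemma}
\begin{proof}
We may take $c_i = 0$. Let $x_a$ be the $a$-th column of $X$ and $\xi_a = x_ax_a^\top - I$. A summand of $S_w$ equals
\[
    \tr\big((I + \xi_{a_1})A_{w_1} \cdots (I + \xi_{a_k})A_{w_k}\big).
\]
Expand the product. The terms without any $\xi$ contribute $\theta_w$. Each choice of $j \ge 1$ positions for the $\xi$'s contributes
\begin{equation}\label{eq:hoeffding}
    \frac{m^{k/2}}{(m)_j} \sum_{a_1, \ldots, a_j \text{ distinct}} \wick{(x_{a_1}^\top M_1x_{a_2}) \cdots (x_{a_j}^\top M_jx_{a_1})},
\end{equation}
where $M_1, \ldots, M_j$ are non-empty products of the $A_i$ with $k$ factors in total. These terms have mean zero.

(a) A summand in \eqref{eq:hoeffding} has $L^2$ norm at most $\sqrt{(2j)!}\prod_l \|M_l\|_2 = O(\max_i \|A_i\|^{k - j})$. Summands with different multisets of indices are orthogonal. So \eqref{eq:hoeffding} has $L^2$ norm $O((\sqrt{m}\max_i \|A_i\|)^{k - j})$.

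(b) By the same bound, the terms with $j < k$ are $O(\eta)$. The term $j = k$ differs from $Z_w$ by a factor $1 + O(1/m)$ and by the omission of the $O(m^{k - 1})$ tuples with a repeated index. The norm bound and the orthogonality apply to those tuples too, so they contribute $O(m^{-1/2})$ in $L^2$.

(c) By (b), it is enough to find the limiting joint moments of the $Z_w$. Represent $Z_w$ by a cycle on its $2|w|$ factors $X$. Its edges are alternately \textit{row edges}, which carry the matrices $A_{w_l}$, and \textit{column edges}, which carry $m^{-1/2}I_m$. A joint moment is a sum over pairings of the vertices of several such cycles, with no pair inside a cycle.

A pairing joins the row edges into loops, and likewise the column edges. Every loop contains at least two edges, because the ends of an edge cannot be paired. A column loop with $l$ edges has weight $m^{1 - l/2}$. The weight of a row loop with $l$ edges is the trace of a product of $l$ of the $A_i$, which is $O(\max_i \|A_i\|^{l - 2})$. Hence a pairing contributes $o(1)$ unless all its loops have exactly two edges.

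In that case the pairing maps row edges to row edges and column edges to column edges. It therefore groups the cycles in pairs and acts as an isomorphism within each pair. Between two cycles with $2k$ vertices there are $2k$ such isomorphisms, corresponding to the $k$ rotations and $k$ reflections of a word. Since $\tr A_iA_j \to \delta_{ij}$, the moments converge to those of a centred Gaussian family in which the covariance of $Z_w$ and $Z_{w'}$ is the number of these $2k$ operations that take $w$ to $w'$. For $g \in \cV$, the limiting variance of $\sum_w g_wZ_w/(2|w|)$ is thus $\sum_w g_w^2/(2|w|) = |g|^2$.
\end{proof}

We shall use part (a) through Chebyshev's inequality. If a statistic has variance $O(1)$ under both $P$ and $P'$, and its two means differ by $\Delta$, then
\begin{equation}\label{eq:cheb}
    \tv(P, P') \ge 1 - O(\Delta^{-2}).
\end{equation}

\subsection{Integration by parts}
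A \textit{test function} is a smooth, compactly supported function $f$ on $d$-tuples of symmetric $m \times m$ matrices. Let $\partial_i^{ab}$ denote differentiation of the $i$-th argument in the direction $e_ae_b^\top + e_be_a^\top$. Then $\partial_i = (\partial_i^{ab})_{a, b}$ is a symmetric matrix of commuting operators, and the chain rule reads
\begin{equation}\label{eq:chain}
    \nabla\big(f(W)\big) = \sum_{i = 1}^d A_iX\,(\partial_if)(W).
\end{equation}
Using matrix multiplication, define
\[
    \partial_w = \partial_{w_1} \cdots \partial_{w_k}, \qquad L_w = m^{-|w|/2}\tr \partial_w, \qquad L(g) = \sum_{|w| < R} \frac{g_w}{2|w|}L_w \quad (g \in \cV).
\]
The operators $L_w$ commute, and they are invariant under rotation and reversal of $w$. To invert \eqref{eq:chain}, form the $n \times dm$ matrices
\[
    Y = (A_1X, \ldots, A_dX), \qquad U = (U_1, \ldots, U_d) = Y(Y^\top Y)^{-1}.
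\]

\begin{lemma}\label{lem:inverse}
Fix $s$ and $p$. For regular tuples and large $m$, the matrix $U$ is defined almost surely and lies in the Sobolev space with norm $\|\cdot\|_{s, p}$. Moreover,
\[
    [U_i]_{s, p} = O(1), \qquad [U_i - A_iX]_{s, p} = O(\eta).
\]
\end{lemma}
\begin{proof}
The blocks of $\Xi = Y^\top Y - I$ are $X^\top A_iA_jX - \delta_{ij}I_m$. Since $\sqrt{m}\,\|A_iA_j\|_2 = O(\eta)$ and $m\|A_iA_j\| \le \eta^2$, inequality \eqref{eq:hw} gives $[\Xi]_{s, p} = O(\eta)$. As $Y$ is linear in $X$ and $\|Y\|^2 \le 1 + \|\Xi\|$, we also get $[Y]_{s, p} = O(1)$.

We next bound the smallest singular value of $Y$. Let $v = (v_1, \ldots, v_d)$ be a unit vector of $\R^{dm}$. Then $Yv$ is a centred Gaussian vector with covariance $\sum_{i, j} (v_i^\top v_j)A_iA_j$. The eigenvalues $\lambda_l$ of this matrix are at most $\lambda = d\eta^2/m$, and their sum is at least $\frac12$. Put $N = 1/(4\lambda) = m^{1 + \eps}/(4d)$. By concavity of the logarithm, for $u > 0$,
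\[
    \E e^{-u|Yv|^2} = \prod_l (1 + 2u\lambda_l)^{-1/2} \le (1 + 2u\lambda)^{-N}.
\]
Choosing $u = N/t^2$ gives $\P(|Yv| \le t) \le (2et^2)^N$. For $t < 1$, take a $t^2$-net of the unit sphere with at most $(3/t^2)^{dm}$ points. If $s_{\min}(Y) \le t$ and $\|Y\| \le 1/t$, then $|Yv| \le 2t$ at some point of the net. So, once $N \ge 2dm$,
\[
    \P(s_{\min}(Y) \le t) \le (3/t^2)^{dm}(8et^2)^N + \P(\|Y\| > 1/t) \le (40t)^N + \P(\|Y\| > 1/t).
\]
For each fixed $q$ and large $m$, this is $O(t^q)$ uniformly in $t \le 1/40$. Thus every fixed moment of $\|(Y^\top Y)^{-1}\|$ is $O(1)$.

Each derivative of $(Y^\top Y)^{-1}$ is a finite sum of products of $(Y^\top Y)^{-1}$ and derivatives of $\Xi$. H\"older's inequality and \eqref{eq:mult} now give $[U]_{s, p} = O(1)$. The second bound follows from $U - Y = -U\Xi$. The same products dominate the derivatives of the smooth functions $Y(Y^\top Y + \tau I)^{-1}$, uniformly in $\tau > 0$. These functions therefore converge to $U$ in $\|\cdot\|_{s, p}$ as $\tau \downarrow 0$.
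\end{proof}

The next lemma is the main estimate. The operator $\tr \partial_w$ is a sum of $m^{|w|}$ derivatives, but its effect on the law of $W$ is only of order $m^{|w|/2}$.

\begin{lemma}\label{lem:ibp}
Fix a word $w$ of length $k$ and a finite, possibly empty, product $\Lambda$ of operators $L_v$. For regular tuples, the following hold uniformly over test functions with $|f| \le 1$.
\begin{enumerate}
    \item[(a)] $\E(\Lambda f)(W) = O(1)$.
    \item[(b)] $\E\tr\big(X^\top MX\,(\partial_w\Lambda f)(W)\big) = O(m^{(k + 1)/2}\|M\|_1)$, uniformly over deterministic $n \times n$ matrices $M$.
    \item[(c)] $\E(L_wf)(W) = \E[(S_w - \theta_w)f(W)] + o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $U^\top Y = I$, equation \eqref{eq:chain} gives $(\partial_if)(W) = U_i^\top \nabla(f(W))$. Let $F$ be an $m \times m$ matrix of functions of $X$, and $H$ an $m \times m$ matrix of test functions. Then
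\[
    \E\sum_{a, b, c} F_{ac}\,(\partial_i^{ab}H_{bc})(W) = \E\sum_{\alpha, b, c} (U_iF)_{\alpha c}\,\nabla_{\alpha b}\big(H_{bc}(W)\big) = \E\sum_{b, c} (\cD_iF)_{bc}\,H_{bc}(W),
\]
where $\cD_iF = (X - \nabla)^\top(U_iF)$. Applying this $k$ times, we obtain
\begin{equation}\label{eq:ibp}
    \E\tr\big(F^\top(\partial_wf)(W)\big) = \E\big[f(W)\tr(\cD_{w_k} \cdots \cD_{w_1}F)\big].
\end{equation}
By \eqref{eq:meyer}, \eqref{eq:mult} and Lemma~\ref{lem:inverse},
\begin{equation}\label{eq:onestep}
    m^{-1/2}\|\cD_iF\|_{s, p} + \|\tr \cD_iF\|_{s, p} \le C\|F\|_{s + 1, 2p}.
\end{equation}
Therefore
\begin{equation}\label{eq:ksteps}
    \|\tr(\cD_{w_k} \cdots \cD_{w_1}F)\|_{s, p} \le Cm^{(k - 1)/2}\|F\|_{s + k, 2^kp}.
\end{equation}
These bounds also justify the integrations by parts whenever the norm of $F$ on the right is finite.

(a) Take $F = hI_m$ with $h$ scalar, so that $\|F\|_{s, p} = \sqrt{m}\,\|h\|_{s, p}$. By \eqref{eq:ibp} and \eqref{eq:ksteps}, there is a function $h'$ such that, for all test functions $f$,
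\begin{equation}\label{eq:scalar}
    \E[h\,(L_vf)(W)] = \E[h'f(W)], \qquad \|h'\|_{s, p} \le C\|h\|_{s + |v|, 2^{|v|}p}.
\end{equation}
Start from $h = 1$ and remove the factors of $\Lambda$ one at a time.

(b) For unit vectors $y, z$, direct differentiation gives $\|X^\top yz^\top X\|_{s, p} = O(m)$. By the singular value decomposition, $F = X^\top M^\top X$ satisfies $\|F\|_{s, p} = O(m\|M\|_1)$. Apply \eqref{eq:ibp} and \eqref{eq:ksteps} with $\Lambda f$ in place of $f$, and then remove $\Lambda$ by \eqref{eq:scalar}.

(c) Let $\cD_i^0F = (X - \nabla)^\top A_i(X - \nabla)F$. By the definition of the Wick product,
\[
    \tr(\cD_{w_k}^0 \cdots \cD_{w_1}^0I_m) = m^{k/2}Z_w.
\]
We have
\[
    (\cD_i - \cD_i^0)F = (X - \nabla)^\top\big((U_i - A_iX)F + A_i\nabla F\big),
\]
where $(\nabla F)_{\alpha c} = \sum_a \nabla_{\alpha a}F_{ac}$. The Cauchy--Schwarz inequality in the index $a$ gives $\|A_i\nabla F\|_{s, p} \le \sqrt{m}\,\|A_i\|\,\|F\|_{s + 1, p} \le \eta\|F\|_{s + 1, p}$. Together with \eqref{eq:meyer}, \eqref{eq:mult} and Lemma~\ref{lem:inverse}, this yields
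\[
    m^{-1/2}\|(\cD_i - \cD_i^0)F\|_{s, p} + \|\tr((\cD_i - \cD_i^0)F)\|_{s, p} \le C\eta\|F\|_{s + 2, 2p}.
\]
In particular, $\cD_i^0$ satisfies \eqref{eq:onestep} with $s + 2$ in place of $s + 1$. Replacing the operators one at a time, we get
\[
    m^{-k/2}\tr(\cD_{w_k} \cdots \cD_{w_1}I_m) = Z_w + O(\eta) \quad \text{in } L^2.
\]
Now use \eqref{eq:ibp} with $F = I_m$ and Lemma~\ref{lem:cycles}(b).
\end{proof}

\subsection{Total variation along a path}
Let $A_i(t)$ and $c_i(t)$, $0 \le t \le 1$, be continuous and piecewise $C^1$. Denote the law of the corresponding tuple $W$ by $P_t$, expectation at time $t$ by $\E_t$, and the scaled moments by $\theta(t)$. We allow $\theta(t)$ to have small but rapid oscillations.

\begin{proposition}\label{prop:path}
Suppose that the tuples $(A_i(t))_i$ are regular, uniformly in $t$, and that $\int_0^1 \|\dot A_iA_j\|_1\,dt = O(1)$ for all $i, j$. Suppose also that $\theta(t) = \theta(0) + h(t) + \zeta(t)$, where $h$ is a $C^1$ path in $\cV$, $h(0) = \zeta(0) = \zeta(1) = 0$, and
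\[
    \sup_t |\dot h(t)| = O(1), \qquad \sup_t |\zeta(t)| = O(\eta), \qquad \int_0^1 |\dot\zeta(t)|\,dt = O(m).
\]
Then $\tv(P_0, P_1) = \Psi(|\theta(1) - \theta(0)|) + o(1)$.
\end{proposition}
\begin{proof}
For a test function $f$,
\[
    \frac{d}{dt}\E_tf = \frac12\sum_i \E_t\tr\big((X^\top \dot A_iX + \dot c_iI_m)\,\partial_if\big).
\]
Integrating by parts in the right-hand factor $X$ and using \eqref{eq:chain}, we find that, for any matrix $M$ and word $v$,
\[
    \E_t\tr(X^\top MX\,\partial_vf) = (\tr M)\,\E_t\tr(\partial_vf) + \sum_j \E_t\tr(X^\top MA_jX\,\partial_j\partial_vf).
\]
Apply this identity $R - 1$ times. By the symmetries of $\tr \partial_w$,
\[
    \sum_{|w| = k} \tr(\dot A_{w_1}A_{w_2} \cdots A_{w_k})\tr(\partial_{w_k} \cdots \partial_{w_1}) = \frac1k\sum_{|w| = k} \Big(\frac{d}{dt}\tr A_w\Big)\tr \partial_w.
\]
Hence
\begin{equation}\label{eq:derivative}
    \frac{d}{dt}\E_tf = \E_tL(\dot\theta)f + \rho_t(f),
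\end{equation}
where
\[
    \rho_t(f) = \frac12\sum_{|w| = R} \E_t\tr\big(X^\top \dot A_{w_1}A_{w_2} \cdots A_{w_R}X\,\partial_{w_R} \cdots \partial_{w_1}f\big).
\]

We cancel the oscillations with the truncated exponential $\Lambda_t = \sum_{j = 0}^R (-L(\zeta(t)))^j/j!$. By \eqref{eq:derivative},
\[
    \frac{d}{dt}\E_t\Lambda_tf = \E_tL(\dot h)\Lambda_tf + \frac1{R!}\,\E_tL(\dot\zeta)(-L(\zeta))^Rf + \rho_t(\Lambda_tf).
\]
Let $|f| \le 1$. By Lemma~\ref{lem:ibp}(a), the absolute value of the second term has integral $O(m\eta^R) = o(1)$. By Lemma~\ref{lem:ibp}(b), that of the third term has integral
\[
    O\big(m^{(R + 1)/2}(\eta/\sqrt{m})^{R - 2}\big) = O(m^{3/2}\eta^{R - 2}) = o(1).
\]
After integrating in $t$, Lemma~\ref{lem:ibp}(a) lets us replace each remaining $\Lambda_t$ by the identity at a cost of $O(\eta)$. Now put
\[
    \ell_t = \langle h(t), S - \theta(0) \rangle - \tfrac12|h(t)|^2.
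\]
This is a function of $W$, and $\dot\ell_t = \langle \dot h(t), S - \theta(t) \rangle + O(\eta)$. So Lemma~\ref{lem:ibp}(c) gives
\[
    \E_tf - \E_0f = \int_0^t \E_u[\dot\ell_uf]\,du + o(1),
\]
uniformly in $t$ and $f$. Equivalently, the signed measure $P_t - P_0 - \int_0^t \dot\ell_uP_u\,du$ has total variation norm $o(1)$, uniformly in $t$.

The measures $e^{\ell_t}P_0$ solve the same integral equation without error. Fix $K$, and let $\nu_t$ be the restriction of $P_t - e^{\ell_t}P_0$ to $\Omega_K = \{|S - \theta(0)| \le K\}$. On this set $|\dot\ell_t| \le C_K$, so the total variation norms satisfy
\[
    \|\nu_t\| \le C_K\int_0^t \|\nu_u\|\,du + o(1).
\]
Gronwall's lemma gives $\|\nu_1\| = o(1)$. Also $P_0(\Omega_K^c) = O(K^{-2})$ by Lemma~\ref{lem:cycles}(a). The distance $\tv(P_0, P_1)$ is the mass of the measure $(P_0 - P_1)_+$, which is dominated by $P_0$. Letting $m \to \infty$ and then $K \to \infty$, we conclude that
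\[
    \tv(P_0, P_1) = \E_0(1 - e^{\ell_1})_+ + o(1).
\]
Along any subsequence on which $h(1)$ converges, to a vector of norm $\sigma$ say, Lemma~\ref{lem:cycles}(c) shows that $\ell_1$ converges in law under $P_0$ to $N(-\sigma^2/2, \sigma^2)$. This is the law, under $N(0, 1)$, of the log-likelihood ratio of $N(\sigma, 1)$ to $N(0, 1)$. The last expectation therefore tends to $\Psi(\sigma)$. Since $h(1) = \theta(1) - \theta(0)$ is bounded, the proof is complete.
\end{proof}

\section{Total variation results}\label{sec:results}
\subsection{Craig's theorem}
Let $\dep(A_1, \ldots, A_d)$ be the total variation distance between the law of $(X^\top A_iX)_{i = 1}^d$ and the product of its $d$ marginals. It is unchanged when an $A_i$ is multiplied by a non-zero number, so the normalization below is no restriction.

\begin{theorem}[Craig's theorem in total variation]\label{thm:craig}
Fix $d \ge 2$ and $\eps \in (0, 1]$, and let $m \to \infty$. Let $A_1, \ldots, A_d$ be symmetric matrices with $\|A_i\|_2 = 1$ and $r(A_i) \ge m^{1 + \eps}$. Then
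\[
    \dep(A_1, \ldots, A_d) = \Psi(\sigma) + o(1), \qquad \text{where} \quad \sigma^2 = \sum_{w \text{ mixed}} \frac{m^{|w|}}{2|w|}(\tr A_w)^2.
\]
\end{theorem}
\begin{proof}
Let $e_0, \ldots, e_d$ be the standard basis of $\R^{d + 1}$, and set
\[
    u_i(t) = \sin(\pi t/2)\,e_0 + \cos(\pi t/2)\,e_i, \qquad A_i(t) = u_i(t)u_i(t)^\top \otimes A_i.
\]
These matrices have size $(d + 1)n$ and the same norms as the $A_i$. The law $P_0$ is the product of the marginals, and $P_1$ is the joint law. If $b(w)$ is the number of changes of letter in $w$, read cyclically, then
\begin{equation}\label{eq:craigpath}
    \tr A_w(t) = \sin^{2b(w)}(\pi t/2)\,\tr A_w.
\end{equation}
Here $b(w) > 0$ exactly when $w$ is mixed. For $|w| = k \ge 2$ we have $m^{k/2}|\tr A_w| \le m\eta^{k - 2}$. So the words of length at least $R$ contribute at most
\begin{equation}\label{eq:tail}
    \sum_{k \ge R} d^km^2\eta^{2k - 4} = o(1)
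\end{equation}
to $\sigma^2$, and therefore $\sigma = |\theta(1) - \theta(0)| + o(1)$.

Passing to subsequences, we may assume that $\sigma \to \infty$ or that $\sigma$ is bounded. In the first case, Lemma~\ref{lem:cycles}(a) and \eqref{eq:cheb}, applied to the largest coordinate of $\theta(1) - \theta(0)$, show that the distance tends to $1$.

In the second case, the words of length two give $\tr A_iA_j = O(1/m)$ for $i \ne j$. By \eqref{eq:craigpath}, the tuples are uniformly regular and $h(t) = \theta(t) - \theta(0)$ has bounded derivative. Moreover, $\|\dot A_i(t)A_j(t)\|_1 \le \|\dot A_i(t)\|_2\|A_j(t)\|_2 = O(1)$. Proposition~\ref{prop:path} applies with $\zeta = 0$.
\end{proof}

\begin{remark}
For a non-commuting example, let $A_1, A_2$ be symmetric with $A_1^2 = A_2^2 = I_n$ and $A_1A_2 = -A_2A_1$. Then $A_1A_2$ is an orthogonal matrix. The mixed words of length at most three have trace zero. Of the mixed words of length four, six have trace $\pm n$ and the rest have trace zero. Hence $\dep(A_1, A_2) \to \Psi(\sqrt{3}\,c/2)$ when $m^2/n \to c < \infty$.
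\end{remark}

\subsection{Cochran's theorem}
The next result compares two quadratic functions. When one of the matrices is a multiple of a projection, it gives the distance from a Wishart law.

\begin{theorem}[Cochran's theorem in total variation]\label{thm:cochran}
Fix $\eps \in (0, 1]$ and let $m \to \infty$. Let $A, B$ be symmetric with $r(A), r(B) \ge m^{1 + \eps}$, scaled by a common factor so that $\max(\|A\|_2, \|B\|_2) = 1$. Then the total variation distance between the laws of $X^\top AX$ and $X^\top BX$ is
\[
    \Psi(\sigma) + o(1), \qquad \text{where} \quad \sigma^2 = \sum_{k \ge 1} \frac{m^k}{2k}(\tr A^k - \tr B^k)^2.
\]
\end{theorem}
\begin{proof}
Here $d = 1$, and we index words by their length. As in the previous proof, the terms with $k \ge R$ are negligible and \eqref{eq:cheb} settles the case $\sigma \to \infty$. So assume that $\sigma$ is bounded. By orthogonal invariance of each law, we may take $A = \diag(a_\alpha)$ and $B = \diag(b_\alpha)$.

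We change one eigenvalue at a time, as in \cite{bbh}, but in an order that preserves the cancellations in $\tr A^k - \tr B^k$. Define $v_\alpha \in \cV$ by $(v_\alpha)_1 = 0$ and $(v_\alpha)_k = m^{k/2}(a_\alpha^k - b_\alpha^k)$ for $2 \le k < R$. Then $|v_\alpha| = O(\eta^2)$, and the same is true of the average $\bar v$. The Steinitz lemma \cite{gs} states that vectors of norm at most $1$ and sum zero in a $D$-dimensional normed space can be ordered so that all partial sums have norm at most $D$. After relabelling, we therefore have
\begin{equation}\label{eq:steinitz}
    \max_{j \le n}\Big|\sum_{\alpha \le j} (v_\alpha - \bar v)\Big| = O(\eta^2).
\end{equation}

Start from $A(0) = B$, and move the $\alpha$-th diagonal entry linearly from $b_\alpha$ to $a_\alpha$ during the time interval $[\frac{\alpha - 1}{n}, \frac{\alpha}{n}]$. Choose the shift $c(t)$ so that
\[
    \tr A(t) + c(t) = (1 - t)\tr B + t\tr A.
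\]
In particular $c(0) = c(1) = 0$. Put $h(t) = t(\theta(1) - \theta(0))$ and $\zeta(t) = \theta(t) - \theta(0) - h(t)$. The first coordinate of $\zeta$ vanishes. By \eqref{eq:steinitz}, $\zeta(j/n) = O(\eta^2)$, and $\zeta$ varies by $O(\eta^2)$ on each of the $n$ intervals. Next,
\[
    \int_0^1 \|\dot A(t)A(t)\|_1\,dt \le \sum_\alpha (|a_\alpha| + |b_\alpha|)^2 \le 4,
\]
and $|\dot\theta_k(t)| \le km\eta^{k - 2}\|\dot A(t)A(t)\|_1$ for $k \ge 2$. Thus $\int_0^1 |\dot\zeta|\,dt = O(m)$. Finally, $\sqrt{m}\,\|A(t)\| \le \eta$, while $\theta_2(t) = m\tr A(t)^2$ stays in an interval of length $O(1)$ and equals $m$ at one endpoint. So the path is uniformly regular, and Proposition~\ref{prop:path} applies.
\end{proof}

\begin{remark}
Both theorems remain true if the rows of $X$ have any invertible covariance matrix $\Sigma$, because this transforms each quadratic function by the bijection $Q \mapsto \Sigma^{1/2}Q\Sigma^{1/2}$. We make no claim about either formula for non-Gaussian entries or for stable ranks of order $m^{1 + o(1)}$.
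\end{remark}

\subsection{The threshold for the asymptotic converse}
We return to the question raised by \cite[Proposition~4.8]{mukherjee}. The quantity $\tr(B - B^2)^2 = \|B - B^2\|_2^2$ measures how far $B$ is from a projection. Part (a) below bounds it, and part (b) shows that the bound has the right order whenever $n^{1/2} \le m \le n^{1/(1 + \eps)}$.

\begin{theorem}\label{thm:threshold}
Let $m, n \to \infty$.
\begin{enumerate}
    \item[(a)] Let $B$ be symmetric with $\|B\| = O(1)$. Suppose that either $\dep(B, I - B)$, or the total variation distance between the law of $X^\top BX$ and $\mathrm{Wishart}_m(I, q)$ for some integers $q \le n$, is bounded away from $1$. Then
    \[
        \|B - B^2\|_2^2 = O(1 + n^2/m^2).
    \]
    If in addition $m/\sqrt{n} \to \infty$ and $\frac1n\tr B \to p$, then $\frac1n\tr B^k \to p$ for all $k \ge 1$.
    \item[(b)] Let $n$ be even and let $1 \le N \le n/8$ be an integer. Let $B$ be symmetric, with eigenvalues $-\frac12, \frac12, \frac32$ of multiplicities $N, 6N, N$, and eigenvalues $0, 1$ of multiplicity $\frac n2 - 4N$ each. Suppose that $m^{1 + \eps} \le n$ and $Nm^2/n^2 \to c \in [0, \infty)$. Then
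    \[
        \dep(B, I - B) \to \Psi(3\sqrt{7}\,c),
    \]
    and the total variation distance of each of $X^\top BX$ and $X^\top(I - B)X$ from $\mathrm{Wishart}_m(I, n/2)$ tends to $\Psi(3c/\sqrt{2})$.
    \item[(c)] In particular, let $n = 8N$ and $m = o(\sqrt{n})$. Then the total variation distance between $(X^\top BX, X^\top(I - B)X)$ and a pair of independent $\mathrm{Wishart}_m(I, n/2)$ matrices tends to $0$, although $\frac1n\tr B = \frac12$ and $\frac1n\tr B^4 = \frac{11}{16}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Passing to principal submatrices cannot increase either distance, so we may assume that $m \le n$. The matrices $A_1 = B/\sqrt{n}$ and $A_2 = (I - B)/\sqrt{n}$ satisfy the hypothesis of Lemma~\ref{lem:cycles}(a). So do $A_1 \oplus 0$ and $0 \oplus A_2$, which produce the product law. The means of $S_{1221}$ under the two laws differ by $(m/n)^2\|B - B^2\|_2^2$. In the first case, \eqref{eq:cheb} shows that this is $O(1)$.

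In the second case, compare $A_1$ with $n^{-1/2}$ times a projection of rank $q$. The same argument gives $\tr B^k - q = O((n/m)^{k/2})$ for $k = 2, 3, 4$. It remains to note that $\|B - B^2\|_2^2 = \tr B^2 - 2\tr B^3 + \tr B^4$.

The last assertion follows from $|\tr B^k - \tr B^{k + 1}| \le \|B^{k - 1}\|_2\|B - B^2\|_2 = o(n)$.

(b) A direct computation gives
\[
    \tr B = \tr B^2 = \tr B^3 = \frac n2, \qquad \tr B^4 = \frac n2 + \frac{3N}{2}.
\]
The matrices $B$ and $I - B$ have the same spectrum. Their stable rank is $2n/9$, which exceeds $m^{1 + \eps/2}$ for large $m$. So both theorems apply after division by $\sqrt{n/2}$.

The mixed words in $B$ and $I - B$ of length two or three have trace zero. Each of the $14$ mixed words of length four has trace $\pm 3N/2$. A mixed word of length $k$ has trace $O(N(3/2)^k)$, so the words with $k \ge 5$ contribute $O(N^2(m/n)^5) = o(1)$ to $\sigma^2$. In Theorem~\ref{thm:craig} we thus have
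\[
    \sigma^2 = 14 \cdot \frac{m^4}{8}\Big(\frac{6N}{n^2}\Big)^2 + o(1) \to 63c^2.
\]
In Theorem~\ref{thm:cochran}, applied to $B$ and a projection of rank $n/2$, the computation is the same without the factor $14$. It gives $\sigma^2 \to 9c^2/2$.

(c) Here $c = 0$. Combine the three limits in (b) by the triangle inequality.
\end{proof}

\begin{remark}
The word $1221$ is the one used in the proof of \cite[Proposition~4.3]{mukherjee} to pass from vanishing mixed moments to a vanishing product. Its length accounts for the threshold: for bounded matrices, a trace of order $n$ in degree $k$ becomes visible at $m \asymp n^{1 - 2/k}$, and $k = 4$ gives $\sqrt{n}$.
\end{remark}

\section{Independence from finitely many mixed moments}\label{sec:moments}
In the exact and the free versions of Craig's theorem, one mixed moment of degree four decides the matter for two self-adjoint elements (under a faithful state, in the free case). For asymptotic independence, moments of degree at most four suffice only up to $m \asymp n^{2/3}$.

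Call a sequence of pairs $(A_1, A_2)$ of symmetric $n \times n$ matrices \textit{admissible} if $\|A_i\| = O(1)$ and $\|A_i\|_2^2 \asymp n$. For $k \ge 2$, consider the condition
\[
    (\mathrm{M}_k) \qquad \tr A_w = o\big((n/m)^{|w|/2}\big) \quad \text{for every mixed word $w$ with $|w| \le k$}.
\]

\begin{theorem}\label{thm:moments}
Let $m \to \infty$ with $m^{1 + \eps} \le n$.
\begin{enumerate}
    \item[(a)] An admissible sequence satisfies $\dep(A_1, A_2) \to 0$ if and only if $(\mathrm{M}_k)$ holds for every $k$.
    \item[(b)] For a given $k$, condition $(\mathrm{M}_k)$ implies $\dep(A_1, A_2) \to 0$ for all admissible sequences if and only if
    \[
        m = \begin{cases} o(n^{1/3}) & \text{for } k = 2, \\ o(n^{1/2}) & \text{for } k = 3, \\ O(n^{(k - 2)/(k - 1)}) & \text{for } k \ge 4. \end{cases}
    \]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Normalize the matrices, and apply Theorem~\ref{thm:craig} and \eqref{eq:tail} with $\eps/2$ in place of $\eps$.

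(b) Suppose that $(\mathrm{M}_k)$ and the bound on $m$ hold, and let $w$ be mixed with $|w| = j > k$. For $k = 2, 3$, the trivial estimate $\tr A_w = O(n)$ is already $o((n/m)^{j/2})$. For $k \ge 4$, the word $1221$ gives $\|A_1A_2\|_2 = o(n/m)$. By the Cauchy--Schwarz inequality,
\[
    \tr A_w = O(\sqrt{n}\,\|A_1A_2\|_2) = o(\sqrt{n} \cdot n/m) = o\big((n/m)^{(k + 1)/2}\big),
\]
because the bound on $m$ says that $n = O((n/m)^{k - 1})$. Part (a) now gives asymptotic independence.

Suppose instead that the bound on $m$ fails. It is enough to construct a counterexample along a subsequence, since elsewhere we can use complementary projections of rank about $n/2$. In each case we repeat a pair of blocks of fixed size as often as $n$ allows, and pad with zeros.

For $k = 2$, we may assume that $m^3/n$ is bounded below. The blocks $\diag(1, 1)$ and $\diag(1, -1)$ give $\tr A_1A_2 = 0$ and $\tr A_1A_2^2 \asymp n$. So $(\mathrm{M}_2)$ holds and $(\mathrm{M}_3)$ fails.

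For $k = 3$, we may assume that $m^2/n$ is bounded below. Use the $8 \times 8$ blocks $B$ and $I - B$ of Theorem~\ref{thm:threshold}(b) with $N = 1$. Then $(\mathrm{M}_3)$ holds and $(\mathrm{M}_4)$ fails.

For $k \ge 4$, we may assume that $(n/m)^{k - 1} = o(n)$. Let $x \in \R^{2k}$ have the coordinates $\pm 1, \ldots, \pm k$, and take powers coordinatewise. Let $y$ be the component of $x^k$ orthogonal to $1, x, \ldots, x^{k - 1}$. Then $y \ne 0$. By symmetry, $y$ is an even or an odd function of $x$, so $\sum_\alpha x_\alpha y_\alpha^2 = 0$. Use the blocks
\[
    \diag(x, 0) \quad \text{and} \quad \diag(ty, 1), \qquad t = n^{-1}(n/m)^{(k + 1)/2}.
\]
We have $t^2n = o((n/m)^2)$. Since $m \gg \sqrt{n}$, it follows that $t \to 0$, and the sequence is admissible. By construction, $\tr A_1^jA_2 = 0$ for $1 \le j < k$, and $\tr A_1A_2^2 = 0$. As the matrices commute, every other mixed word of length at most $k$ has length at least four and contains the letter $2$ at least twice. Its trace is therefore $O(t^2n) = o((n/m)^2)$, and $(\mathrm{M}_k)$ holds. On the other hand,
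\[
    \tr A_1^kA_2 \asymp tn = (n/m)^{(k + 1)/2},
\]
so $(\mathrm{M}_{k + 1})$ fails. In all three cases, part (a) shows that $\dep(A_1, A_2)$ does not tend to zero.
\end{proof}

\end{document}
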